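# The limits of output perturbation in differentially private learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output perturbation makes a learning algorithm private by adding Gaussian noise once, after training. Its known rates are slower than those of gradient perturbation, and this paper shows that the loss is inherent. For convex Lipschitz learning in high dimension, let $\zeta$ denote the excess risk of noisy stochastic gradient descent. We prove that the best excess risk obtainable from one Gaussian release is of order $\sqrt\zeta$, whatever statistic is released and however it is post-processed. We then prove that order $\log\log(1/\zeta)$ adaptive releases are necessary and sufficient to reach the rate $\zeta$. For kernel regression with regularity $r$ and capacity $\alpha$, we show that perturbing the coefficients of the predictor can retain the non-private rate exactly when $r+\alpha\ge1$.

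MR Subject Classification: 68Q32, 68T05.
Keywords: learning theory, differential privacy, output perturbation, adaptivity, minimax lower bounds.

## §1 Introduction

Output perturbation is the simplest way to make a learning algorithm private. One trains a model as usual, bounds the effect of a single record on the result, and adds noise of that size at the end [7, 20, 22]. Its known error bounds, however, are weaker than those of gradient perturbation, which injects noise at every step of stochastic gradient descent (SGD) [1, 2].

Wang and Guo [21] applied output perturbation to kernel regression by SGD with random features. Their bound is the sum of the minimax rate and a privacy term, and the privacy term is the larger one throughout their range of parameters. They also point to the gap between the two kinds of perturbation in stochastic convex optimization.

We ask whether such gaps come from the analysis or from the method. The question is delicate because the perturbed quantity need not be the model. One may release an optimization path, curvature information or any other stable statistic, in any dimension, and then compute a model from the noisy result. Our main results cover all these possibilities.

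A dataset $S$ consists of $n$ records. We write $S\sim S'$ if two datasets differ in one record.

**Definition 1** (Differential privacy, [9]). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all $S\sim S'$ and all events $E$.*

**Definition 2** (Sensitivity). *The sensitivity of an $\mathbb R^M$-valued statistic $F$ is $\sup_{S\sim S'}\|F(S)-F(S')\|$, where the norm is Euclidean.*

**Lemma 1.1** ([9]). *Let $\epsilon,\delta\in(0,1)$ and $g\sim N(0,I_M)$. If $F$ has sensitivity at most $\mu=\epsilon/\sqrt{2\log(1.25/\delta)}$, then $F(S)+g$ is $(\epsilon,\delta)$-differentially private.*

**Definition 3** ($k$-release mechanism). *A $k$-release mechanism computes*
$$Y_t=F_t(S;Y_1,\dots,Y_{t-1})+g_t,\qquad t=1,\dots,k,$$
*with independent $g_t\sim N(0,I_M)$, and outputs $D(Y_1,\dots,Y_k)$. Each $F_t$ has sensitivity at most $\mu$ for every value of its other arguments. The dimension $M$ and the measurable maps $F_t$ and $D$ are otherwise arbitrary, and may depend on a random seed independent of $S$.*

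Thus $k=1$ is Gaussian output perturbation with arbitrary post-processing and no limit on computation.

In convex learning, a record is a convex 1-Lipschitz function $\ell$ on the unit ball $\mathbb B\subset\mathbb R^d$. Records are drawn independently from a distribution $\rho$, and the generalization error is $\mathcal E(w)=\int\ell(w)\,d\rho(\ell)$. We study
$$\mathfrak M_k=\inf\ \sup_\rho\ \Big(\mathbb E\,\mathcal E(\hat w)-\min_{w\in\mathbb B}\mathcal E(w)\Big),$$
where the infimum is over all $k$-release mechanisms with output $\hat w\in\mathbb B$. The benchmark is
$$\zeta=\frac{\sqrt d}{n\mu}.$$
The upper bounds come from the following algorithm.

> **Algorithm 1** Localization with $k$ releases
>
> **Input:** the dataset $S$, and parameters $\mu,k$ with $2^k\le n$.
>
> Take disjoint batches $S_t\subset S$ of sizes $n_t=\lfloor n/2^t\rfloor$. Set $w_0=0$ and $x=\zeta^{2^{-k}}$.
>
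> **For** $t=1,\dots,k$:
> 1. Set $\eta_t=4^{-t}x^{2^t-1}$ and $\lambda_t=2\sqrt d/(n_t\mu\eta_t)$.
> 2. Let $u_t$ minimize $n_t^{-1}\sum_{\ell\in S_t}\ell(w)+\frac{\lambda_t}2\|w-w_{t-1}\|^2$ over $\mathbb B$.
> 3. Let $w_t$ be the projection of $u_t+\eta_tg_t/\sqrt d$ onto $\mathbb B$, where $g_t\sim N(0,I_d)$.
>
> **Output:** $w_k$.

Section 2 states the results and compares them with earlier work. Section 3 collects the tools, and Section 4 contains the proofs.

## §2 Main results

The symbols $\lesssim$ and $\simeq$ hide absolute constants, except in Theorem 3, where the constants may depend on the kernel and on $r,\alpha,C_0$.

**Assumption 2.1.** *We have $0<\mu\le1$ and $\sqrt d\le n\mu\le d$, and $d$ exceeds a sufficiently large absolute constant.*

In this high-dimensional regime $n^{-1/2}\le\zeta\le1$, so gradient perturbation attains excess error $O(\zeta)$ [1]. For $\delta=o(1/n)$, no private algorithm improves on this by more than a factor of order $\sqrt{\log(1/\delta)}$ [1, 2].

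**Theorem 1** (One release). *Under Assumption 2.1,*
$$\mathfrak M_1\simeq\sqrt\zeta=\frac{d^{1/4}}{\sqrt{n\mu}}.$$

For example, take $n=d$ and constant $\mu$. Gradient perturbation has error $O(n^{-1/2})$, while every one-release mechanism has worst-case error $\Omega(n^{-1/4})$.

**Theorem 2** (Several releases). *There is an absolute constant $c>0$ such that, under Assumption 2.1,*
$$\zeta^{\,1-c\,17^{-k}}\le\mathfrak M_k\lesssim\zeta^{\,1-2^{-k}}.$$
*The upper bound holds for all $k\ge1$, and the lower bound for $1\le k\le c\log\log(1/\zeta)$. Consequently, for any sufficiently large fixed $C$, the least $k$ with $\mathfrak M_k\le C\zeta$ is $\Theta(\log\log(1/\zeta))$ as $\zeta\to0$.*

We next return to kernel regression. Let $K$ be a continuous positive semi-definite kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$ of dimension at least two. For a distribution $\rho$ on $\mathcal X\times[-1,1]$, let $f_\rho$ be the regression function, $L$ the integral operator of $K$, and $\|\cdot\|_\rho$ the norm of $L^2_{\rho_{\mathcal X}}$.

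**Assumption 2.2.** *For fixed $\frac12\le r\le1$, $0<\alpha<1$ and $C_0\ge2$, we have $f_\rho=L^rg_\rho$ with $\|g_\rho\|_\rho\le1$, and $\operatorname{Tr}(L(L+\lambda I)^{-1})\le C_0\lambda^{-\alpha}$ for all $\lambda>0$.*

Call a one-release mechanism *direct* if it outputs $\hat f=\langle Y_1,\phi(\cdot)\rangle$ for a feature map $\phi:\mathcal X\to\mathbb R^M$ that depends only on the seed. This is the form of the predictor in [21].

**Theorem 3** (Kernel regression). *Let $n\mu\ge1$. With the infimum over direct mechanisms and the supremum over all $\rho$ satisfying Assumption 2.2,*
$$(n\mu)^{-\frac{2r}{r+1}}\lesssim\inf\sup\mathbb E\|\hat f-f_\rho\|_\rho^2\lesssim n^{-\frac{2r}{2r+\alpha}}+(n\mu)^{-\frac{2r}{r+1}}.$$
*For fixed $\mu$, a direct mechanism therefore attains the non-private rate $n^{-2r/(2r+\alpha)}$ of [5] if and only if $r+\alpha\ge1$.*

All lower bounds are proved for each fixed seed. They therefore also apply, up to a constant, when the sensitivity bound holds only with high probability over the seed, as in [20, 21].

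The upper bound in Theorem 1 is the familiar rate $(d\log(1/\del))^{1/4}/\sqrt{n\epsilon}$ of output perturbation [7, 22]. Theorem 1 shows that no choice of statistic or decoder improves it. Feldman, Koren and Talwar [10] reach the optimal rate with $O(\log n)$ releases, and Algorithm 1 is their localization method with a doubly exponential schedule.

The main contribution is the pair of lower bounds in Theorems 1 and 2. To our knowledge, no lower bound above the general private rate was known even for $k=1$. Lower bounds on interaction exist in the local model [8, 17], but there each message is computed from a single record. Here a release may contain the exact solution of any stable optimization problem on the whole dataset. Gaussian releases of arbitrary low-sensitivity statistics have also been studied, from the algorithmic side, for private selection [13].

For kernels, direct perturbation of ridge estimators goes back to [7, 11]. Lee, Park and Ahn [12] obtain optimal rates in their setting by perturbing sufficient statistics and solving afterwards. Theorem 1 shows that such a remedy is unavailable for general convex losses. Trade-offs between stability and accuracy in other estimation problems appear in [6].

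Our lower bounds use the divisibility of Gaussian noise. Once part of the noise has been drawn, the rest can be redrawn many times without further access to the data. This produces many accurate outputs from a limited amount of information, and forces them to lie near a low-dimensional space.

Several supporting ideas are borrowed. Lemma 3.1(c) is of the type in [16]. Lemma 3.2 is related to presampling [18] and to the orthogonal vector game of [14]. Lemma 3.4 is a matrix form of the fingerprinting argument [4]. The layered instance for Theorem 2 is modeled on pointer chasing [15].

We do not determine the exact exponent for $k\ge2$, or the sharp rate when $n\mu>d$. The results concern Definition 3, and do not cover non-Gaussian noise, data-dependent noise levels or objective perturbation.

## §3 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

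A *Gaussian matrix* has $p$ rows and independent $N(0,1/p)$ entries. If $G$ is a Gaussian matrix with $p'$ columns and $v$ is fixed, then [19]
$$\mathbb P\big(\|G\|>2+\sqrt{p'/p}\,\big)\le e^{-p/2},\qquad\mathbb P\big(\|Gv\|>2\|v\|\big)\le e^{-p/2}.\tag{1}$$

### 3.1 Sample decomposition

Our hard distributions consist of finitely many randomly generated losses, called *atoms*. Atom $a$ has a deterministic weight $\sigma_a/(2n\mu)$, and the remaining weight is placed on the zero loss. The sample is generated by drawing $n$ atom indices, independently of the losses.

Suppose that
$$\sum_ae^{-\sigma_a/6}\le\tfrac12.\tag{2}$$
Since $\mu\le1$, the Chernoff bound shows that, with probability at least $1/2$, every atom $a$ is drawn at most $\sigma_a/\mu$ times. Fix such an index sequence and fix the seed. Then:

> Replacing atom $a$ by any other loss changes each $F_t$ by at most $\sigma_a$.

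Excess error is nonnegative. Hence a lower bound on its expectation, valid for every such index sequence and seed, gives half that bound for $\mathfrak M_k$. We write $S^a$ for the sample with atom $a$ replaced by the zero loss.

### 3.2 Technical estimates

**Lemma 3.1.** *Let $g\sim N(0,sI)$.*

*(a) If $0\le h\le1$, then $\mathbb Eh(g+\Delta)\le\big(e^{\|\Delta\|^2/s}\,\mathbb Eh(g)\big)^{1/2}$.*

*(b) If $g$ is independent of $(U,O)$ and $\|h(U,O)-h_0(O)\|\le\sigma$, then $I(U;h(U,O)+g\mid O)\le\sigma^2/(2s)$.*

*(c) If $G$ is a Gaussian matrix and $A$ is a function of $U$, then*
$$\mathbb E\langle A,G\rangle\le\sqrt{2I(G;U)\,\mathbb E\|A\|_F^2/p}.$$

*Proof.* For (a), apply Cauchy–Schwarz to the likelihood ratio, whose second moment is $e^{\|\Delta\|^2/s}$.

For (b), the mutual information is at most the expected relative entropy of $N(h,sI)$ with respect to $N(h_0,sI)$.

For (c), a law with mean $m$ has relative entropy at least $p\|m\|_F^2/2$ with respect to the law of $G$. Thus $\mathbb E\|\mathbb E[G\mid U]\|_F^2\le2I(G;U)/p$, and Cauchy–Schwarz applies. □

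Put $c_0=e^{-8}$. Given $T\in\mathbb R^{p\times p}$ and a subspace $E$, call a sequence of pairs $(z_t,u_t)$ a *chain over $E$* if, for every $t$,
$$\|u_t-Tz_t\|<c_0\operatorname{dist}\big(z_t,\ E+\operatorname{span}(z_1,\dots,z_{t-1})\big).$$

**Lemma 3.2.** *(a) If $T$ is Gaussian, a fixed sequence of length $q$ is a chain over $\{0\}$ with probability at most $e^{-7pq}$.*

*(b) Fix $T$, $E$, a number $\vartheta\in(0,1)$ and a law $Q$ on sequences of length $q$. There are a random integer $\tau\ge0$ and a random subspace $E'\supset E$, with $\dim E'=\dim E+q\tau$, such that $Q(\text{chain over }E')<\vartheta$ and*
$$\mathbb P(\tau\ge s)\le\vartheta^{-s}Q^{\otimes s}(\text{the concatenation is a chain over }E).$$

*Proof.* (a) Let $h>0$ be the distance from $z_t$ to the span of its predecessors. Given $Tz_1,\dots,Tz_{t-1}$, the vector $Tz_t$ is Gaussian with covariance $h^2I/p$. Its maximal density times the volume of a ball of radius $c_0h$ is at most $(c_0\sqrt e)^p\le e^{-7p}$. Multiply these conditional bounds.

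(b) Start from $E$. While chains over the current subspace have $Q$-probability at least $\vartheta$, draw from $Q$ conditioned on being such a chain, and adjoin its $z$-vectors. Each round adds $q$ dimensions, so the process stops, after $\tau$ rounds say. On $\{\tau\ge s\}$, the first $s$ draws form a chain over $E$ and have density at most $\vartheta^{-s}$ with respect to $Q^{\otimes s}$. □

For a matrix $V$, define
$$\Phi(V)=V(V^\top V+I)^{-1},\qquad\mathcal N(V)=\operatorname{Tr}\big(V\Phi(V)^\top\big).$$
The second quantity is the effective dimension of the columns of $V$.

**Lemma 3.3.** *We have $\|\Phi(V)\|\le1/2$ and $\|\Phi(V)-\Phi(V')\|_F\le2\|V-V'\|_F$.*

*Suppose the $q$ columns of $V$ are conditionally independent copies, given a $\sigma$-field $\mathcal G$, of a vector $v$ with $\|v\|\le2$. Then there is a $\mathcal G$-measurable subspace $E$ of dimension at most $q$ with*
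$$\mathbb E\operatorname{dist}(v,E)^2\le5\,\mathbb E\mathcal N(V)/q.$$

*Proof.* The first bound follows from $x/(1+x^2)\le1/2$. The second follows because the derivative of $\Phi$ in direction $B$ is
$$(VV^\top+I)^{-1}B(V^\top V+I)^{-1}-\Phi(V)B^\top\Phi(V).$$

Let $V_{-s}$ omit the column $v_s$, and put $h_s=v_s^\top(V_{-s}V_{-s}^\top+I)^{-1}v_s$. The Sherman–Morrison formula gives $\mathcal N(V)=\sum_sh_s/(1+h_s)$. Moreover,
$$\operatorname{dist}(v_s,\operatorname{range}V_{-s})^2\le h_s\le4.$$
So the required bound holds for the span of $q-1$ other copies, which is conditionally independent of $v$. The span of the top $q$ eigenvectors of $\mathbb E[vv^\top\mid\mathcal G]$ does at least as well. □

**Lemma 3.4.** *Let $T,G_1,\dots,G_J$ be independent Gaussian matrices, let $0<\nu\le1$, and let $\bar X$ be the average of the matrices $X_j=T+\nu G_j$. Call a random matrix or tuple of matrices admissible if it is conditionally independent of $T$ given $(X_j)_j$ and vanishes when $\|\bar X\|>\Lambda$.*

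*(a) If $B$ is admissible, then $\mathbb E\|TB\|_F^2\le(\Lambda^2+1)\mathbb E\|B\|_F^2$.*

*(b) Let $(V,Z)$ be admissible, with $q$ columns satisfying $\|v_s\|\le2$ and $\|z_s-\bar Xv_s\|\le\Lambda\nu$. Then $A=(Z-TV)\Phi(V)^\top$ satisfies*
$$\sum_{j=1}^J\mathbb E\langle A,G_j\rangle\ge\nu\Big(\tfrac12\mathbb E\mathcal N(V)-2\Lambda^2\nu q\Big).$$

*Proof.* Put $\beta=\nu^2/J$, $\hat T=\bar X/(1+\beta)$ and $\Xi=T-\hat T$. By Gaussian conditioning, $\Xi$ is centered and independent of the $X_j$ and the admissible matrices jointly. Also $\mathbb E\,\Xi^\top\Xi=\frac\beta{1+\beta}I$. This proves (a).

Since $\sum_jG_j=(J/\nu)(\beta\hat T-\Xi)$, we have
$$\sum_j\mathbb E\langle A,G_j\rangle=\nu\left(\frac{\mathbb E\mathcal N(V)}{1+\beta}+\mathbb E\big\langle Z-\hat TV,\ \hat T\Phi(V)\big\rangle\right).$$
Finally, $\|Z-\hat TV\|_F\le3\Lambda\nu\sqrt q$ and $\|\hat T\Phi(V)\|_F\le\Lambda\sqrt q/2$. □

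The last lemma is the standard stability estimate [3].

**Lemma 3.5.** *Let $u$ minimize $n^{-1}\sum_i\ell_i(w)+\frac\lambda2\|w-w_0\|^2$ over a closed convex subset of a Hilbert space, where the losses are convex and $b$-Lipschitz. Then $u$ has sensitivity at most $2b/(\lambda n)$. For independent records from $\rho$ and any fixed feasible $w$,*
$$\mathbb E\,\mathcal E(u)\le\mathcal E(w)+\tfrac\lambda2\|w-w_0\|^2+\frac{2b^2}{\lambda n}.$$

*Proof.* Adding the strong convexity inequalities for two neighboring datasets gives $\lambda\|u-u'\|^2\le2b\|u-u'\|/n$. Exchanging a training record with a fresh one bounds the expected generalization gap by $2b^2/(\lambda n)$. Now compare the objective at $u$ and at $w$. □

## §4 Proof of main results

### 4.1 Convergence analysis

**Proof of the upper bounds in Theorems 1 and 2.** By Lemma 3.5, the statistic $\sqrt d\,u_t/\eta_t$ has sensitivity at most $\mu$. Hence Algorithm 1 is a $k$-release mechanism. Each record belongs to at most one batch, so the whole algorithm has the privacy guarantee of Lemma 1.1.

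Let $u_0$ minimize $\mathcal E$, and put $\eta_0=1$. Then $\mathbb E\|u_t-w_t\|^2\le\eta_t^2$ for all $t\ge0$. Apply Lemma 3.5 in phase $t$ with comparator $u_{t-1}$, conditionally on the past. Summing gives
$$\mathbb E\,\mathcal E(w_k)-\mathcal E(u_0)\le\sum_{t=1}^k\left(\frac{\sqrt d\,\eta_{t-1}^2}{n_t\mu\eta_t}+\frac{\mu\eta_t}{\sqrt d}\right)+\eta_k.$$
We have $n_t\ge n/2^{t+1}$, $\eta_{t-1}^2/\eta_t=4^{2-t}/x$, $\mu/\sqrt d\le\zeta$ and $\eta_k\le\zeta/x$. The right side is therefore at most $34\zeta/x=34\zeta^{1-2^{-k}}$.

If $2^k>n$, use only $k'=\lfloor\log_2n\rfloor$ releases. This suffices because $\zeta^{-2^{-k'}}\le n^{2/n}\le3$. □

### 4.2 Analysis of one release

**Proof of the lower bound in Theorem 1.** Put
$$p=\lfloor d/2\rfloor,\qquad m=\min\{n\mu,\ p/1000\},\qquad J=\lceil40m/\sqrt p\,\rceil,\qquad\sigma=m/J.$$
Then $m\ge\sqrt p$, $m\simeq n\mu$, $J\simeq1/\zeta$ and $\sqrt p/41\le\sigma\le\sqrt p/40$.

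Write $w=(z,u)\in\mathbb R^p\times\mathbb R^p$, ignoring any remaining coordinate. Let $T$ be a $p\times p$ Gaussian matrix, and let $b_1,\dots,b_J$ be uniform unit vectors, all independent. The atoms are:

- the loss $\|u-Tz\|/4$, with weight $m/(2n\mu)$, replaced by zero if $\|T\|>3$;
- for each $j\le J$, the loss $-c_0\langle b_j,z\rangle/4$, with weight $\sigma/(2n\mu)$.

Condition (2) holds, so we fix the indices and the seed as in Section 3.1. Put $B=\sum_jb_j$. When $\|T\|\le3$,
$$\mathcal E(z,u)=-\frac{c_0m}{8Jn\mu}\Psi(z,u),\qquad\Psi(z,u)=\langle B,z\rangle-\frac J{c_0}\|u-Tz\|.\tag{3}$$
Write the output as $(\hat z,\hat u)=D(F(S)+g_1+g_2+g_3)$, with independent $g_i\sim N(0,I/3)$. We show that the positive part of $\Psi(\hat z,\hat u)$ has expectation at most $\sqrt J/10$.

*Step 1: a subspace independent of all the $b_j$.* Let $\bar F(T)$ be the average of $F(S)$ over $b_1,\dots,b_J$, and put $W=\bar F(T)+g_1$. Lemma 3.1(b) gives $I(T;W)\le3m^2/2$.

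For fixed $W$, let $Q_W$ be the law of the sequence
$$\big(D(W+g_2+g_3^{(s)})\big)_{s=1}^J,$$
where the $g_3^{(s)}$ are independent copies of $g_3$. Apply Lemma 3.2(b) to $Q_W$, starting from $\{0\}$, with $\vartheta=e^{-5pJ}$. Call the result $E_0$. It is independent of $(b_1,\dots,b_J,g_2,g_3)$.

If $T$ and $W$ were independent, the two parts of Lemma 3.2 would give $\mathbb P(\dim E_0\ge sJ)\le e^{-2pJs}$, and hence $\mathbb Ee^{p\dim E_0}\le2$. The Donsker–Varadhan inequality therefore gives, under the true joint law,
$$p\,\mathbb E\dim E_0\le I(T;W)+\log2\le4m^2.\tag{4}$$

*Step 2: a small enlargement independent of $b_j$.* Put $W_j=F(S^j)+g_1+g_2$. For fixed $W_j$, let $Q_j$ be the law of $D(W_j+g_3)$. Apply Lemma 3.2(b) to $Q_j$, starting from $E_0$, with $q=1$ and $\vartheta=e^{-p}$. This gives $E_j\supset E_0$ with $\tau_j$ additional dimensions. The triple $(E_0,E_j,\tau_j)$ is independent of $b_j$.

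The Efron–Stein inequality gives $\mathbb E\|F(S)-\bar F(T)\|^2\le J\sigma^2/2$. So the event
$$\Gamma=\{\|F(S)-\bar F(T)\|\le20\sigma\sqrt J\}$$
fails with probability at most $1/800$. On $\Gamma$, the vector $\Delta_j=F(S^j)-\bar F(T)$ has norm at most $21\sigma\sqrt J$, so $3\|\Delta_j\|^2\le pJ$.

Averaging $Q_j^{\otimes J}$ over $g_2$ gives the law defining $Q_W$, with $g_2$ shifted by $\Delta_j$. Lemmas 3.1(a) and 3.2(b) yield
$$\mathbb P(\Gamma,\ \tau_j\ge J)\le e^{pJ}\big(e^{pJ}e^{-5pJ}\big)^{1/2}\le e^{-p}.$$

*Step 3: the actual output.* The output is $D(W_j+g_3)$ with $g_3$ shifted by $F(S)-F(S^j)$, a vector of norm at most $\sigma$. By Lemma 3.1(a), it is a chain over $E_j$ with probability at most $(e^{3\sigma^2}e^{-p})^{1/2}\le e^{-p/4}$.

Thus, outside an event of probability at most
$$1/800+J(e^{-p}+e^{-p/4})\le1/400,$$
every $j$ satisfies $\tau_j<J$ and $\operatorname{dist}(\hat z,E_j)\le\|\hat u-T\hat z\|/c_0$. Splitting each $\langle b_j,\hat z\rangle$ along $E_0$, $E_j\ominus E_0$ and $E_j^\perp$ then gives
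$$\Psi(\hat z,\hat u)\le\|P_{E_0}B\|+\sum_j\mathbf 1_{\{\tau_j<J\}}\|P_{E_j\ominus E_0}b_j\|,$$
where $P$ denotes orthogonal projection. On the exceptional event we use $\Psi\le\|B\|$, together with $\mathbb E\|B\|^2=J$ and Cauchy–Schwarz. By independence and (4),
$$\mathbb E\,\Psi(\hat z,\hat u)_+\le\sqrt J\left(\frac1{20}+\frac{2m}p+\frac J{\sqrt p}\right)\le\frac{\sqrt J}{10}.\tag{5}$$

*Step 4: comparison with the optimum.* When $\|T\|\le3$, the point $z=B/(4\|B\|)$, $u=Tz$ is feasible and has $\Psi=\|B\|/4$. Since $\mathbb E\|B\|^4\le3J^2$, Hölder's inequality gives $\mathbb E\|B\|\ge\sqrt{J/3}$. By (1),
$$\mathbb E\big[\mathbf 1_{\{\|T\|\le3\}}\|B\|/4\big]\ge\sqrt J/8.$$
Together with (3) and (5), this gives expected excess error $\gtrsim J^{-1/2}\simeq\sqrt\zeta$. □

### 4.3 Analysis of several releases

We construct $k+1$ levels of noisy linear constraints and eliminate one release at each level.

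**Parameters.** Let $p=\lfloor d/(k+1)\rfloor$ and $\Lambda=5k$, and define $\theta$ by
$$1/\theta=\big\lfloor\zeta^{-17^{-k}/60}\big\rfloor.$$
For any prescribed absolute constant $C$, the condition $1\le k\le c\log\log(1/\zeta)$ with $c$ small enough ensures $\theta\le C^{-k}$. For $0\le l\le k$, put
$$\nu_l=\theta^{17^l},\qquad\sigma_l=\sqrt p\prod_{i=l+1}^k\nu_i^4,\qquad J_l=\frac{\sqrt p}{\theta\nu_l\sigma_l},\qquad H=\nu_k^{-9}.$$
Each $J_l$ is an integer. Since $\nu_k\ge\zeta^{1/60}$ and $1/\zeta\le\sqrt d$, we have $p\ge\nu_k^{-30}$. Also $\sigma_0\ge\sqrt p\,\nu_k^5$. With the convention $\sigma_{-1}=0$, it follows that
$$J_l\le\nu_k^{-7},\qquad\sigma_l\ge\nu_k^{-10},\qquad\sigma_{l-1}\le\nu_l^4\sigma_l,\qquad\sqrt H\le\nu_l^4\sigma_l.\tag{6}$$

**The distribution.** Write $w=(z_0,\dots,z_k)$ with $z_l\in\mathbb R^p$, ignoring remaining coordinates. Put $a=3^{-k-1}$ and
$$v_{-1}(w)=a,\qquad v_l(w)=(a,z_0,\dots,z_l).$$
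Let $T_l$ and $G_{l,j}$, for $j\le J_l$, be independent $p\times(lp+1)$ Gaussian matrices. Put $X_{l,j}=T_l+\nu_lG_{l,j}$, and let $\bar X_l$ be the average over $j$. Atom $(l,j)$ has weight $\sigma_l/(2n\mu)$ and loss
$$\frac{\|z_l-X_{l,j}v_{l-1}(w)\|}{2\Lambda},$$
replaced by zero if $\|X_{l,j}\|>\Lambda$. These losses are convex and 1-Lipschitz.

Level $l$ has total weight $\gamma/\nu_l$, where $\gamma=\sqrt p/(2n\mu\theta)$. The weights sum to at most $\zeta/\nu_k^2\le1$. Condition (2) follows from (6), and we again fix the indices and the seed.

Let $\Omega$ be the event that all $\|X_{l,j}\|\le\Lambda$ and that the output $\hat w=(\hat z_0,\dots,\hat z_k)$ satisfies
$$\|\hat z_l-\bar X_lv_{l-1}(\hat w)\|\le\Lambda\nu_l,\qquad0\le l\le k.\tag{7}$$
Our aim is to show that $\Omega$ is unlikely. From now on write $v_l=\mathbf 1_\Omega\,v_l(\hat w)$, so that $\|v_l\|\le2$.

**Partial transcripts.** Split each noise vector as $g_t=g_t'+g_t''$, with independent $N(0,I/2)$ parts. For $l<k$, define
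$$\bar Y^{l,j}=F_{l+1}(S^{l,j};Y_1,\dots,Y_l)+g_{l+1}',\qquad W^{l,j}=(Y_1,\dots,Y_l,\bar Y^{l,j}).$$
Then
$$Y_{l+1}=\bar Y^{l,j}+\Delta+g_{l+1}'',\qquad\|\Delta\|\le\sigma_l,\tag{8}$$
where $\Delta$ is determined by the data and $Y_1,\dots,Y_l$. For $l=k$, put $W^{k,j}=(Y_1,\dots,Y_k)$. Let $\mathcal G^{l,j}$ be the $\sigma$-field generated by $W^{l,j}$ and all the matrices $X$ except $X_{l,j}$.

Call level $l$ *compressible* if the following holds for every $j$. There is a $\mathcal G^{l,j}$-measurable list of at most $e^H$ points in the ball of radius 2, containing $0$, whose nearest point $\hat v$ to $v_l$ satisfies
$$\mathbb E\|v_l-\hat v\|^2\le\nu_l^{16}.\tag{9}$$
Level $k$ is compressible, with the list $\{0,v_k(\hat w)\}$.

**Proposition 4.1.** *Suppose that level $l$ is compressible. If $l\ge1$, then level $l-1$ is compressible. If $l=0$, then $\mathbb P(\Omega)\lesssim9^kk^2\theta$.*

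*Proof.* Write $\nu=\nu_l$ and $T=T_l$. We first treat $l\ge1$.

*Step 1: conditional copies.* Fix an atom $(l-1,i)$. Put $W=W^{l-1,i}$, $X'=X_{l-1,i}$ and $q=\nu^{-8}$. Draw $q$ copies of the collection of all matrices $X$ and all noises, conditionally independently given $\mathcal G^{l-1,i}$. The copies share the level-$l$ matrices. Attach one common $T$, drawn from its conditional law given those matrices. Each copy, together with $T$, has the original joint law.

Write the $s$-th copy of $v_l$ as $(v^{(s)},z^{(s)})$, where $v^{(s)}$ is the copy of $v_{l-1}$. Let $V$ and $Z$ have these columns, and put $A=(Z-TV)\Phi(V)^\top$. By (7) and Lemma 3.4(b),
$$\sum_j\mathbb E\langle A,G_{l,j}\rangle\ge\nu\Big(\tfrac12\mathbb E\mathcal N(V)-2\Lambda^2\nu q\Big).\tag{10}$$

*Step 2: approximation.* Fix $j$ and write $G=G_{l,j}$. In each copy, replace $v_l$ by the point $\hat v$ of (9) for this $j$. This produces matrices $\hat V,\hat Z,\hat A$. They satisfy
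$$A-\hat A=\big(Z-\hat Z-T(V-\hat V)\big)\Phi(\hat V)^\top+(Z-TV)\big(\Phi(V)-\Phi(\hat V)\big)^\top.$$
Since $\hat v=0$ whenever $v_l=0$, the tuple $(V,Z,\hat V,\hat Z)$ is admissible. Each of its matrices has Frobenius norm at most $2\sqrt q$. Lemmas 3.3 and 3.4(a), with (9), give
$$\big(\mathbb E\|\hat A\|_F^2\big)^{1/2}\lesssim k\sqrt q,\qquad\big(\mathbb E\|A-\hat A\|_F^2\big)^{1/2}\lesssim kq\nu^8.\tag{11}$$

*Step 3: information about $G$.* Let $O$ consist of $T$ and all the matrices $X$ except $X_{l,j}$ and $X'$. Then $G$ is independent of $(O,X')$, and the copies are conditionally independent given $(G,O,W)$. Applying Lemma 3.1(b) to each component of $W$ gives
$$I(G;O,W)\le I(G;W\mid O,X')\le k\sigma_l^2.$$

Within one copy, let $\iota$ be the index of $\hat v$ in its list, and put
$$U=(X',Y_l,\bar Y^{l,j},\iota),$$
omitting $\bar Y^{l,j}$ if $l=k$. Then $\hat v$ is a function of $(O,W,U)$. In the chain rule for $I(G;U\mid O,W)$, the four components contribute as follows.

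1. The matrix $X'$ contributes at most $I(X';G,W\mid O)=I(X';W\mid O,G)\le(l-1)\sigma_{l-1}^2/2$, by Lemma 3.1(b).
2. The release $Y_l$ contributes at most $\sigma_{l-1}^2$, by (8) for atom $(l-1,i)$ and Lemma 3.1(b).
3. The vector $\bar Y^{l,j}$ contributes nothing, because $S^{l,j}$ is a function of $(O,X')$.
4. The index $\iota$ contributes at most $H$.

Mutual information is subadditive over conditionally independent observations. Hence
$$I(G;O,W,U^{(1)},\dots,U^{(q)})\le k\sigma_l^2+q(k\sigma_{l-1}^2+H),\tag{12}$$
and these observations determine $\hat A$.

To determine $A$ as well, insert $Y_{l+1},\dots,Y_k$ and $\mathbf 1_\Omega$ into each $U$, just before $\iota$. By (8) and Lemma 3.1(b), this adds at most $k\sigma_l^2+\log2$ per copy to the bound (12). By (6), the enlarged observations carry information $\lesssim qk\sigma_l^2$ about $G$.

*Step 4: the effective dimension.* Apply Lemma 3.1(c) separately to $\hat A$ and to $A-\hat A$. By (6), (11) and Step 3,
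$$\mathbb E\langle A,G\rangle\lesssim\frac{k^{3/2}q\sigma_l}{\sqrt p}\left(\frac1{\sqrt q}+\frac{\sigma_{l-1}}{\sigma_l}+\frac{\sqrt H}{\sigma_l}+\sqrt q\,\nu^8\right)\lesssim\frac{k^{3/2}q\sigma_l}{\sqrt p}\,\nu^4.\tag{13}$$
Sum over $j$ and use $J_l\sigma_l/\sqrt p=1/(\theta\nu)\le\nu^{-2}$. Comparison with (10) gives
$$\mathbb E\mathcal N(V)\lesssim k^2\nu q.\tag{14}$$

By Lemma 3.3, there is a $\mathcal G^{l-1,i}$-measurable subspace $E$ of dimension at most $q$ with $\mathbb E\operatorname{dist}(v_{l-1},E)^2\lesssim k^2\nu$. Take a $\nu$-net, containing $0$, of the ball of radius 2 in $E$, with at most $(1+4/\nu)^q\le e^H$ points. Its mean squared distance from $v_{l-1}$ is $\lesssim k^2\nu=k^2\nu_{l-1}^{17}$. This is at most $\nu_{l-1}^{16}$, because $\nu_{l-1}\le\theta\le C^{-k}$. As $i$ was arbitrary, level $l-1$ is compressible.

*The case $l=0$.* Use only the original experiment, so that $q=1$, and omit $W$, $X'$ and $Y_0$. Now $I(G;O)=0$, so the first term in (12) and the term $1/\sqrt q$ in (13) are absent. Thus (14) still holds. Here $V=a\mathbf 1_\Omega$, and (14) reads
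$$\frac{a^2}{1+a^2}\,\mathbb P(\Omega)\lesssim k^2\theta.\qquad\square$$

**Proof of the lower bound in Theorem 2.** Apply Proposition 4.1 for $l=k,k-1,\dots,0$. Since $\theta\le C^{-k}$, we obtain $\mathbb P(\Omega)\le1/2$.

Define $w^*$ recursively by $z_l^*=T_lv_{l-1}(w^*)$. The matrices $T_l$ and $G_{l,j}$ are independent of $v_{l-1}(w^*)$. By (1) and (6), with probability at least $3/4$ we have, for all $l$ and $j$,
$$\|X_{l,j}\|\le\Lambda,\qquad\max\big\{\|T_lv_{l-1}(w^*)\|,\ \|G_{l,j}v_{l-1}(w^*)\|\big\}\le2\|v_{l-1}(w^*)\|.$$
On this event $\|v_k(w^*)\|\le3^{k+1}a=1$. Thus $w^*$ is feasible and $\mathcal E(w^*)\le(k+1)\gamma/\Lambda\le2\gamma/5$.

If $\Omega$ also fails, then (7) fails at some level, and convexity of the norm gives $\mathcal E(\hat w)\ge\gamma/2$. The excess error is therefore at least $\gamma/10$ with probability at least $1/4$. By Section 3.1,
$$\mathfrak M_k\ge\frac\gamma{80}\gtrsim\frac{\zeta}{\theta\sqrt k}.$$
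Using $\theta\le C^{-k}$ to absorb the constant and $\sqrt k$ yields $\mathfrak M_k\ge\zeta^{1-17^{-k}/120}$.

Finally, for $c$ small and $k\le c\log\log(1/\zeta)$, we have $17^k\le\sqrt{\log(1/\zeta)}$. Hence $\mathfrak M_k/\zeta\to\infty$ uniformly in this range as $\zeta\to0$. On the other hand, $k=\lceil\log_2\log_2(1/\zeta)\rceil$ gives $\mathfrak M_k\lesssim\zeta$ by Section 4.1. □

### 4.4 Analysis of kernel regression

**Proof of Theorem 3.** *Upper bound.* Write $K_x=K(\cdot,x)$. Let $\Sigma=\mathbb E\,K_x\otimes K_x$, let $\hat\Sigma$ be its empirical version, and put $\Sigma_\lambda=\Sigma+\lambda I$. Let $f_S$ minimize
$$\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_K^2\qquad\text{over }\|f\|_K\le1.$$
By Lemma 3.5, its sensitivity in $\mathcal H_K$ is at most $\Delta=4/(\lambda n)$.

Let $f_\lambda$ minimize $\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2$ over $\mathcal H_K$. Spectral calculus gives $\|f_\lambda\|_K\le1$ and $\|f_\lambda-f_\rho\|_\rho\le\lambda^r$. Put
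$$h=f_S-f_\lambda,\qquad\xi=\frac1n\sum_i(y_i-f_\lambda(x_i))K_{x_i}-\lambda f_\lambda.$$
Then $\mathbb E\xi=0$ and $\|h\|_K\le2$. First-order optimality of $f_S$ gives $\langle(\hat\Sigma+\lambda I)h,h\rangle_K\le\langle\xi,h\rangle_K$. Therefore
$$\|h\|_\rho\le\|\Sigma_\lambda^{1/2}h\|_K\le\|\Sigma_\lambda^{-1/2}\xi\|_K+2\|\Sigma_\lambda^{-1/2}(\Sigma-\hat\Sigma)\|_{\mathrm{HS}}.$$
Each term on the right has second moment at most $4\operatorname{Tr}(\Sigma\Sigma_\lambda^{-1})/n\le4C_0\lambda^{-\alpha}/n$.

By compactness, there is a finite-rank orthogonal projection $P$ on $\mathcal H_K$ with $\sup_x\|K_x-PK_x\|_K\le1/n$. Let $(e_i)$ be an orthonormal basis of its range. Take
$$F(S)=\frac\mu\Delta\big(\langle f_S,e_i\rangle_K\big)_i,\qquad\phi(x)=\frac\Delta\mu\big(e_i(x)\big)_i.$$
This direct mechanism outputs $Pf_S$ plus centered noise of pointwise variance at most $\Delta^2/\mu^2$. Its risk is
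$$\lesssim\lambda^{2r}+\lambda^{-\alpha}/n+(\lambda n\mu)^{-2}+n^{-2}.$$
Choose $\lambda=\max\{n^{-1/(2r+\alpha)},(n\mu)^{-1/(r+1)}\}$.

*Lower bound.* Choose points $x_0,x_1$ whose Gram matrix has smallest eigenvalue $\lambda_0>0$. Put
$$\tau=\tfrac12(n\mu)^{-1/(r+1)},\qquad b=\lambda_0^r\tau^{r-1/2}\le1.$$
Under $\rho_\pm$, the record is $(x_0,0)$ with probability $1-\tau$. Otherwise its input is $x_1$ and its label lies in $\{-1,1\}$, with mean $\pm b$. The two eigenvalues of $L$ lie in $[\lambda_0\tau,1]$, so Assumption 2.2 holds. It also holds for the point mass $\rho_0$ at $(x_1,0)$.

Fix the seed. If $\|\phi(x_1)\|>1/(n\mu\tau)$, the noise alone gives risk at least $(n\mu\tau)^{-2}$ under $\rho_0$.

Otherwise, couple samples from $\rho_+$ and $\rho_-$ so that they differ in $n\tau b$ records on average. The two means of $\hat f(x_1)$ then differ by at most $n\tau b\,\mu\|\phi(x_1)\|\le b$, whereas the two targets differ by $2b$. One of the two risks is therefore at least $\tau b^2/4\gtrsim\tau^{2r}$.

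In either case the three risks sum to $\gtrsim(n\mu)^{-2r/(r+1)}$. Averaging over the seed completes the proof. □

## References

[1] R Bassily, V Feldman, K Talwar, A Thakurta. *Private stochastic convex optimization with optimal rates*, Advances in Neural Information Processing Systems, 2019.

[2] R Bassily, A Smith, A Thakurta. *Private empirical risk minimization: efficient algorithms and tight error bounds*, IEEE Symposium on Foundations of Computer Science, 2014.

[3] O Bousquet, A Elisseeff. *Stability and generalization*, Journal of Machine Learning Research, 2002, 2: 499-526.

[4] M Bun, J Ullman, S Vadhan. *Fingerprinting codes and the price of approximate differential privacy*, ACM Symposium on Theory of Computing, 2014.

[5] A Caponnetto, E De Vito. *Optimal rates for the regularized least-squares algorithm*, Foundations of Computational Mathematics, 2007, 7: 331-368.

[6] A Chakraborty, Y Luo, R F Barber. *Stability and accuracy trade-offs in statistical estimation*, arXiv:2601.11701, 2026.

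[7] K Chaudhuri, C Monteleoni, A D Sarwate. *Differentially private empirical risk minimization*, Journal of Machine Learning Research, 2011, 12: 1069-1109.

[8] Y Dagan, V Feldman. *Interaction is necessary for distributed learning with privacy or communication constraints*, ACM Symposium on Theory of Computing, 2020.

[9] C Dwork, A Roth. *The algorithmic foundations of differential privacy*, Foundations and Trends in Theoretical Computer Science, 2014, 9(3-4): 211-407.

[10] V Feldman, T Koren, K Talwar. *Private stochastic convex optimization: optimal rates in linear time*, ACM Symposium on Theory of Computing, 2020, 439-449.

[11] R Hall, A Rinaldo, L Wasserman. *Differential privacy for functions and functional data*, Journal of Machine Learning Research, 2013, 14: 703-727.

[12] B Lee, C Park, J Ahn. *Optimal differentially private kernel learning with random projection*, arXiv:2507.17544, 2025.

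[13] E Leeman, P Manurangsi. *Nearly-optimal private selection via Gaussian mechanism*, preprint, 2025.

[14] A Marsden, V Sharan, A Sidford, G Valiant. *Efficient convex optimization requires superlinear memory*, Conference on Learning Theory, 2022.

[15] N Nisan, A Wigderson. *Rounds in communication complexity revisited*, SIAM Journal on Computing, 1993, 22(1): 211-219.

[16] D Russo, J Zou. *Controlling bias in adaptive data analysis using information theory*, International Conference on Artificial Intelligence and Statistics, 2016.

[17] A Smith, A Thakurta, J Upadhyay. *Is interaction necessary for distributed private learning?*, IEEE Symposium on Security and Privacy, 2017.

[18] D Unruh. *Random oracles and auxiliary input*, Advances in Cryptology (CRYPTO), 2007.

[19] M J Wainwright. *High-dimensional statistics: A non-asymptotic viewpoint*, Cambridge University Press, 2019.

[20] P Wang, Y Lei, Y Ying, H Zhang. *Differentially private SGD with non-smooth losses*, Applied and Computational Harmonic Analysis, 2022, 56: 306-336.

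[21] Y G Wang, Z C Guo. *Differentially private SGD with random features*, Applied Mathematics - A Journal of Chinese Universities, 2024, 39(1): 1-23.

[22] X Wu, F Li, A Kumar, K Chaudhuri, S Jha, J Naughton. *Bolt-on differential privacy for scalable stochastic gradient descent-based analytics*, ACM International Conference on Management of Data, 2017, 1307-1322.
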